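\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Om}{\Omega}
\newcommand{\pl}{\partial}
\newcommand{\vphi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\RRR}{\mathbb{R}}
\newcommand{\CCC}{\mathfrak{C}}
\newcommand{\QQQ}{\mathcal{Q}}
\newcommand{\inter}{\operatorname{int}}

\newtheorem{theorem}{Theorem}
\newtheorem*{theoremA}{Theorem A}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{On the horizontal ridges of a solution\\ to Newton's least resistance problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton's least resistance problem asks for the minimum of $\iint_\Om(1+|\nabla u|^2)^{-1}dx\,dy$ over concave functions $u:\Om\to[0,M]$ on a planar convex domain. Consider a ridge point of a solution that lies over the interior of $\Om$ and has a horizontal edge. Plakhov proved that the pair of inclination angles of its two faces either is one of two exceptional pairs, produced by a flat top, or belongs to a certain quadrangle.

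We determine exactly which pairs occur. First, for every base and every height, only a diagonal of the quadrangle is possible: the two faces have equal slopes. Second, every pair on this diagonal does occur. To show this we solve the problem, in the class of all concave functions, when $\Om$ is a sufficiently elongated rhombus and $M$ is at least half of its shorter diagonal.
\end{abstract}

\section{Introduction}

In the \emph{Principia} \cite{N}, Newton asked which shape a body of given length and width should have in order to meet the least resistance in a very rare medium, whose particles bounce off it elastically and do not interact with each other. He gave the answer for convex bodies of revolution. Buttazzo and Kawohl \cite{BK} removed the assumption of symmetry and arrived at the following problem.

\begin{quote}
Given a compact convex set $\Om\subset\RRR^2$ with nonempty interior and a number $M>0$, minimize
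\begin{equation}\label{problem}
F(u)=\iint_\Om\frac{dx\,dy}{1+|\nabla u(x,y)|^2}
\end{equation}
over the class $\CCC_M$ of concave functions $u:\Om\to[0,M]$.
\end{quote}
Boundary values do not affect $F$, and we always take $u$ upper semicontinuous. The body $C_u=\{(x,y,z):(x,y)\in\Om,\ 0\le z\le u(x,y)\}$ is then compact. We call $\{u=M\}$ the \emph{upper level set}.

A solution exists, and wherever it is differentiable it satisfies
\begin{equation}\label{gap}
\nabla u=0\quad\text{or}\quad|\nabla u|\ge1;
\end{equation}
see \cite{BFK}. Over a disc it is not radial \cite{BrFK}. The disc has been studied numerically \cite{LO,W} and within narrower classes of bodies \cite{LP,LZ}, but the candidates obtained in those classes turned out not to be optimal \cite{LWZ}. A recent survey is \cite{B}.

Our subject is the dihedral angles of an optimal body. For $X\in\inter\Om$ let $\pl u(X)$ be the set of gradients of the affine functions that support $u$ from above at $X$. The point $(X,u(X))$ is a \emph{ridge point} if $\pl u(X)$ is a nondegenerate segment; the tangent cone to $C_u$ is then a dihedral angle. Throughout the paper, ridge points lie over $\inter\Om$. The edge of the angle is horizontal if and only if, in suitable orthogonal coordinates,
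$$
\pl u(X)=\{0\}\times[\tan\vphi_2,\,\tan\vphi_1],\qquad-\pi/2<\vphi_2<\vphi_1<\pi/2 .
$$
In this case we speak of a \emph{horizontal ridge point} with the angles $(\vphi_1,\vphi_2)$.

Plakhov \cite{P} found necessary conditions on the angles of an arbitrary ridge point of a solution. In the horizontal case they read as follows.

\begin{theoremA}[{\cite[Theorem 1(c)]{P}}]
The angles of a horizontal ridge point of a solution are $(\pi/4,0)$, or $(0,-\pi/4)$, or belong to the quadrangle
$$
\QQQ=\{\vphi_1\ge\pi/4,\quad\vphi_2\le-\pi/4,\quad2\vphi_1+\vphi_2\le\pi/2,\quad\vphi_1+2\vphi_2\ge-\pi/2\}.
$$
\end{theoremA}

The two isolated pairs describe the rim of a flat top; see also \cite{MMS}. The quadrangle describes a body whose top is a segment. It allows one face of the body to be as much as $1+\sqrt2$ times steeper than the other.

We find out how far Theorem A can be improved. The first result reduces the quadrangle to one of its diagonals. No symmetry of $\Om$ or of $u$ is assumed.

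\begin{theorem}\label{t1}
Let a solution $u$ to problem \eqref{problem} have a horizontal ridge point with the angles $(\vphi_1,\vphi_2)\in\QQQ$. Then
$$
\vphi_1=-\vphi_2 .
$$
Moreover, the upper level set is a segment of positive length $L$, and the common slope $k=\tan\vphi_1$ of the two faces satisfies
\begin{equation}\label{identity}
\frac{2kLM}{(1+k^2)^2}=\iint_\Om\frac{|\nabla u|^2}{(1+|\nabla u|^2)^2}\,dx\,dy .
\end{equation}
\end{theorem}

The second result supplies examples for the whole diagonal.

\begin{theorem}\label{t2}
There is an absolute constant $a_0\ge1$ such that for all $a\ge a_0$ and all $M\ge1$, problem \eqref{problem} on the rhombus $\Om=\{|x|/a+|y|\le1\}$ has exactly one solution. It is
$$
u(x,y)=M(1-|y|)\,h\Big(\frac{x}{a(1-|y|)}\Big).
$$
Here $h$ is an even concave $C^1$ function on $[-1,1]$, depending on $a$ and $M$. It equals $1$ on a segment $[-s_0,s_0]$ with $1/5<s_0<2/3$, vanishes at $\pm1$, and is given on $[s_0,1]$ by the differential equations \eqref{ode} below.
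\end{theorem}

The optimal body in Theorem \ref{t2} is the convex hull of the base and the curve $z=Mh(x/a)$, $y=0$. Its top is a segment, along which two planar triangles of slope $M$ meet. Together the theorems give a complete answer.

\begin{corollary}\label{cor}
A pair $(\vphi_1,\vphi_2)$ is the pair of angles of a horizontal ridge point of a solution to problem \eqref{problem}, for some $\Om$ and $M$, if and only if it belongs to the set
$$
\{(\pi/4,0),\ (0,-\pi/4)\}\ \cup\ \{(\vphi,-\vphi):\ \pi/4\le\vphi<\pi/2\}.
$$
All these pairs are realized over a single rhombus by varying $M$.
\end{corollary}

\begin{remark}
Theorem \ref{t1} is a Weierstrass--Erdmann corner condition. The classical derivation is not available, because the variations it uses destroy concavity. We use two one-sided variations instead. One cuts the body by a plane, as in \cite{P,MMS}, but we also take account of the height that the cut sets free. The other takes the convex hull of the body and a segment placed above its top. It is akin to the nose stretching of \cite{nose} and to the variation used in \cite{LWZ}.
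\end{remark}

\begin{remark}
Convex hulls of the base and a curve in a vertical plane of symmetry were studied, for the disc, by Lokutsievskiy and Zelikin \cite{LZ}. Their bodies fail to be optimal because of conical parts with the vertex above the interior of the base \cite{LWZ}. The conical parts in Theorem \ref{t2} have their vertices at the corners $(0,\pm1,0)$ of the base, so that obstruction does not apply. The use of tangent planes at corners in Section \ref{s5}, and the idea of estimating $u_x$ through $u_y$ for a concave function, go back to Plakhov and Protasov \cite[Theorem 1(b) and Lemma 1]{PP}.
\end{remark}

\begin{remark}
We make no claim about the sharpness of the conditions of \cite{P} for inclined edges. In particular, the conjecture of \cite{P}, which predicts $\vphi_1=-\vphi_2$ for the lateral ridges of flat-topped solutions over a disc, is not settled here. The constant $a_0$ is not computed.
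\end{remark}

\section{Variation of the height}

Let $u$ be a solution. It is not constant, and $F(\lambda u)<F(u)$ for $\lambda>1$. Hence $\max u=M$, and the number
$$
\Lambda=\frac2M\iint_\Om\frac{|\nabla u|^2}{(1+|\nabla u|^2)^2}\,dx\,dy
$$
is positive. It serves as the Lagrange multiplier for the constraint $u\le M$.

\begin{lemma}\label{l-mult}
Let $\sigma\in\RRR$, and let $u_t$ be concave functions on $\Om$ such that $0\le u_t\le M+\sigma t$ and $u_t\to u$ uniformly as $t\to0^+$. Then
$$
\liminf_{t\to0^+}\frac{F(u_t)-F(u)}{t}\ge-\sigma\Lambda .
$$
\end{lemma}

\begin{proof}
Put $\lambda_t=M/(M+\sigma t)$. Then $\lambda_tu_t\in\CCC_M$, so $F(\lambda_tu_t)\ge F(u)$. We have
$$
\frac{d}{d\lambda}F(\lambda u_t)=-\iint_\Om\frac{2\lambda|\nabla u_t|^2}{(1+\lambda^2|\nabla u_t|^2)^2}\,dx\,dy .
$$
The integrand is bounded for $\lambda$ near $1$, and $\nabla u_t\to\nabla u$ almost everywhere along any sequence $t\to0$. So the derivative tends to $-M\Lambda$ as $(\lambda,t)\to(1,0)$. Since $\lambda_t-1=-\sigma t/M+o(t)$, we get $F(\lambda_tu_t)=F(u_t)+\sigma\Lambda t+o(t)$, and the claim follows.
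\end{proof}

\section{A 1D problem of minimal resistance}\label{s3}

This section prepares the proof of Theorem \ref{t2}. Here and in Section \ref{s5}, the letters $c$ and $C$ denote positive absolute constants, which may change from line to line. Put
$$
\mu=M^{-2}\in(0,1],\qquad\eps=a^{-2},\qquad\beta=\frac{2}{(1+\mu)^2},
$$
$$
G(\xi,\zeta)=\frac1{\mu+\eps\xi^2+\zeta^2},\qquad g(\zeta)=\frac1{\mu+\zeta^2},\qquad\omega(t)=\frac{t^2}{1+|t|}.
$$
The function $\omega$ is even and convex, $\omega(2t)\le4\omega(t)$, and $\frac12\min\{t^2,|t|\}\le\omega(t)\le\min\{t^2,|t|\}$. Note that $g'(1)=-\beta$. A direct computation gives, for $\zeta\ge0$ and $q\ge1$,
\begin{equation}\label{bregman}
g(\zeta)-g(q)-g'(q)(\zeta-q)=\frac{(\zeta-q)^2(q^2+2q\zeta-\mu)}{(\mu+\zeta^2)(\mu+q^2)^2}\ge\frac{2\zeta(\zeta-q)^2}{(1+\zeta^2)(1+q^2)^2}.
\end{equation}

The resistance of a cone with the vertex at an obtuse corner of the rhombus is, up to a factor, $\int G(h',h-sh')\,ds$, where $h(s)$ is the profile of the cone. Write
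$$
p=-h',\qquad q=h+sp,\qquad N=\mu+\eps p^2+q^2,\qquad m=\frac{2(\eps p+sq)}{N^2}.
$$
The Euler--Lagrange equation of this functional is $m'=-2q/N^2$. Solving it for $p'$ and adding initial conditions, we obtain
\begin{equation}\label{ode}
p'=\frac{2qN}{4(\eps p+sq)^2-(\eps+s^2)N},\qquad q'=sp',\qquad p(s_0)=0,\quad q(s_0)=1,
\end{equation}
with $h=q-sp$. In particular, $h(s_0)=1$ and $h'(s_0)=0$.

\begin{lemma}\label{l-ode}
For all sufficiently small $\eps$ and all $\mu\in[0,1]$ there is $s_0\in(1/5,2/3)$ such that the solution of \eqref{ode} exists on $[s_0,1]$ and satisfies
$$
p'>0,\qquad0\le p\le C,\qquad1\le q\le C,\qquad h(1)=0 .
$$
\end{lemma}

\begin{proof}
Let first $\eps=0$ and $s_0\in[1/5,2/3]$. As long as $q\ge1$, we have
$$
p'=\frac{2q(\mu+q^2)}{s^2(3q^2-\mu)}\in\Big[\frac{2q}{3s^2},\,\frac{2q}{s^2}\Big].
$$
Hence the solution exists on $[s_0,1]$, with $1\le q\le(s/s_0)^2$ and $2/(3s^2)\le p'\le2/s_0^2$. The denominator in \eqref{ode} is at least $2s^2$. Since $h(1)=1-\int_{s_0}^1p\,ds$, we get $h(1)\ge3/4$ for $s_0=2/3$, and $h(1)\le1-\frac23(4-\ln5)<-1/2$ for $s_0=1/5$.

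The parameters $(s_0,\mu)$ range over a compact set. By continuous dependence, for all small $\eps$ the solutions still exist on $[s_0,1]$, are uniformly bounded and have $p'>0$, and $h(1)$ has opposite signs at $s_0=1/5$ and $s_0=2/3$. The intermediate value theorem completes the proof.
\end{proof}

Fix such an $s_0$. Extend $h$ by $1$ to $[0,s_0]$, and then evenly to $[-1,1]$. The result is a concave $C^1$ function with values in $[0,1]$.

\begin{lemma}\label{l-1D}
Let $\eps$ be smaller than a suitable absolute constant. Let $\chi\ge0$ be a continuous concave function on $[-1,1]$ with $\chi(0)\ge1/2$, and put $\eta=\chi-h$. Then
$$
\int_{s_0}^1\big[G(\chi',\chi-s\chi')-G(h',h-sh')\big]\,ds\ \ge\ -\beta s_0\,\eta(s_0)+c\,\omega\Big(\max_{[s_0,1]}|\eta|\Big).
$$
\end{lemma}

\begin{proof}
Put $\xi=\chi'(s)$ and $\zeta=\chi(s)-s\chi'(s)$. The tangent line $t\mapsto\zeta+\xi t$ lies above $\chi$. Evaluating it at $0$ and $\pm1$, we see that $(\xi,\zeta)$ belongs to the convex set $K=\{\zeta\ge1/2,\ |\xi|\le\zeta\}$. The same is true of $(h',q)$. Let $\Delta=\zeta-q=\eta-s\eta'$.

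We expand $G$ about $(h',q)$. By the Euler--Lagrange equation, the linear term is $m\eta'-2qN^{-2}\eta=(m\eta)'$. Its integral equals $m(1)\eta(1)-\beta s_0\eta(s_0)$, where $m(1)\ge c$ and $\eta(1)=\chi(1)\ge0$.

To estimate the remainder, write
$$
G=g(\zeta)+\eps R,\qquad R=-\frac{\xi^2}{(\mu+\zeta^2)(\mu+\eps\xi^2+\zeta^2)} .
$$
By \eqref{bregman}, the remainder for $g$ is at least $c\,\omega(\Delta)$. On $K$ both factors in the denominator of $R$ exceed $c(1+\xi^2+\zeta^2)$, so the first and second derivatives of $R$ are bounded there, uniformly in $\mu,\eps\in[0,1]$. The remainder for $R$ is therefore at most $C\omega(|\eta'|+|\Delta|)$ in absolute value.

Set $A=\eta(1)+\int_{s_0}^1\omega(\Delta)\,ds$. Since $(\eta/s)'=-\Delta/s^2$, we have
$$
\max_{[s_0,1]}|\eta|\le\eta(1)+C\int_{s_0}^1|\Delta|\,ds,\qquad|\eta'|\le5(|\eta|+|\Delta|).
$$
Jensen's inequality and the properties of $\omega$ now give
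$$
\omega\big(\max_{[s_0,1]}|\eta|\big)\le CA,\qquad\int_{s_0}^1\omega(|\eta'|+|\Delta|)\,ds\le CA .
$$
Thus the integral in the statement is at least $-\beta s_0\eta(s_0)+(c-C\eps)A$, which proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{t1}}

Put $k_1=\tan\vphi_1\ge1$ and $k_2=-\tan\vphi_2\ge1$. Since $0$ is a supergradient at the ridge point, this point lies at the height $\max u=M$. Choose the coordinates so that it projects to the $x$-axis. Then
\begin{equation}\label{wedge}
u(x,y)\le M+W(y)\quad\text{on }\Om,\qquad\text{where }W(y)=\min\{k_1y,\,-k_2y\}.
\end{equation}
The upper level set is therefore a segment $S$ of the $x$-axis, and we may assume that $S=[0,L]\times\{0\}$ with $L\ge0$.

Since $S$ meets $\inter\Om$, every point $(x,0)$ with $0<x<L$ lies in $\inter\Om$. A plane supporting $C_u$ above such a point contains $S\times\{M\}$, and so it also supports $C_u$ at the given ridge point. Together with \eqref{wedge}, this shows that
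\begin{equation}\label{superdiff}
\pl u(x,0)=\{0\}\times[-k_2,k_1]\qquad\text{for }0<x<L .
\end{equation}
We use the notation
$$
f(k)=\frac1{1+k^2},\qquad H(k)=f(k)-kf'(k)=\frac{1+3k^2}{(1+k^2)^2}.
$$
The function $H$ is strictly decreasing on $[1,\infty)$. The next two lemmas bound $\Lambda$ from above and from below.

\begin{lemma}\label{l-cut}
We have $L>0$ and
$$
\Lambda\le L\Big(|f'(k_1)|+\frac{H(k_1)-f(k_2)}{k_2}\Big).
$$
\end{lemma}

\begin{proof}
Fix $k\in(0,k_1)$ and put
$$
\ell_t(y)=M-t+k\Big(y-\frac t{k_2}\Big),\qquad u_t=\min\{u,\ell_t\}.
$$
For $y\le t/k_2$ we have $\ell_t\le M-t$, and for $y\ge t/k_2$ we have $u\le M-t$ by \eqref{wedge}. Hence $u_t\le M-t$. Also $k_1y\ge-M$ on $\Om$, so $\ell_t\ge0$ on $\Om$ for small $t$. Finally, $\ell_t\ge M+W-t(1+k/k_2)$, so $u_t\to u$ uniformly. Thus Lemma \ref{l-mult} applies with $\sigma=-1$.

By \eqref{wedge}, the set $U_t=\{u>\ell_t\}$ lies in the strip where $M+W>\ell_t$. This strip is
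$$
-\alpha_1t<y<\alpha_2t,\qquad\alpha_1=\frac{1+k/k_2}{k_1-k},\qquad\alpha_2=\frac1{k_2}.
$$
In the integral
$$
F(u_t)-F(u)=\iint_{U_t}\big[f(k)-f(|\nabla u|)\big]\,dx\,dy
$$
substitute $y=t\tau$, and fix $x$ and $\tau\in(-\alpha_1,\alpha_2)\setminus\{0\}$.

If $x\notin[0,L]$, then $(x,t\tau)\notin U_t$ for small $t$, by upper semicontinuity of $u$. If $0<x<L$, then \eqref{superdiff} implies that $u(x,t\tau)=M+tW(\tau)+o(t)$, and that the supergradients of $u$ at $(x,t\tau)$ converge to $(0,W'(\tau))$. In particular, $(x,t\tau)\in U_t$ for small $t$. Dominated convergence and Lemma \ref{l-mult} give
$$
\Lambda\le\lim_{t\to0^+}\frac{F(u_t)-F(u)}t=L\big[\alpha_1(f(k)-f(k_1))+\alpha_2(f(k)-f(k_2))\big].
$$
As $\Lambda>0$, it follows that $L>0$. Letting $k\to k_1$, we obtain the required inequality.
\end{proof}

\begin{lemma}\label{l-raise}
We have $\Lambda\ge L\big(|f'(k_1)|+|f'(k_2)|\big)$.
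\end{lemma}

\begin{proof}
Fix $\delta\in(0,L/2)$ and let $S_\delta=[\delta,L-\delta]\times\{0\}$. Define $u_t$ by requiring that $C_{u_t}$ be the convex hull of $C_u$ and $S_\delta\times\{M+t\}$. Put $v=u_t-u$. Since $u+t$ is concave and equals $M+t$ on $S_\delta$, we have $0\le v\le t$, with $v=t$ on $S_\delta$. Since $S_\delta\subset\inter\Om$, we have $v=0$ on $\pl\Om$. Constants in the symbols $O(\cdot)$ below may depend on $u$ and $\delta$.

\emph{Step 1: gradients on the set $U_t=\{v>0\}$.} Let $X=(x,y)\in U_t$, and let $\ell$ be an affine function supporting either $u$ or $u_t$ at $X$. Then $\ell\ge u$ on $\Om$. We claim that $\ell\le M+t$ at some point of $S_\delta$.

If $\ell$ supports $u$ and the claim fails, then $\ell\ge u_t$, which contradicts $v(X)>0$. Suppose that $\ell$ supports $u_t$. The point $(X,u_t(X))$ is a convex combination of a point of $C_u$ and a point of $S_\delta\times\{M+t\}$, and the latter has positive weight. So the latter lies on the graph of $\ell$, and the claim holds again.

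On the other hand, $\ell\ge M$ on the longer segment $S$. Consequently,
\begin{equation}\label{lx}
|\ell_x|\le t/\delta,\qquad\ell(\cdot,0)=M+O(t)\ \text{ on bounded sets}.
\end{equation}
Comparing $\ell$ with $u$ at the points $(L/2,\pm\sqrt t)$ and using \eqref{superdiff}, we also get, uniformly on $U_t$,
\begin{equation}\label{ly}
-k_2-o(1)\le\ell_y\le k_1+o(1).
\end{equation}

Call $x$ \emph{good} if $x\in[\delta,L-\delta]$ or $x\notin[0,L]$. We show that for each fixed good $x$,
\begin{equation}\label{lyy}
\ell_y=W'(y)+o(1)\quad\text{uniformly in }y\ne0\text{ such that }(x,y)\in U_t .
\end{equation}
Let $x\in[\delta,L-\delta]$. Each of the functions $u(x,\cdot)$ and $u_t(x,\cdot)$ is bounded above by its value at $0$ plus $W$. By concavity, $\ell_y\le-k_2$ for $y>0$ and $\ell_y\ge k_1$ for $y<0$. With \eqref{ly}, this gives \eqref{lyy}.

Let $x\notin[0,L]$. Then $\ell(X)\le\max u(x,\cdot)+t$, and $\max u(x,\cdot)<M$. By \eqref{lx} and \eqref{ly}, for small $t$ the number $|y|$ is bounded below by a positive constant depending on $x$. The inequality $\ell(X)\le M+t+W(y)$ and \eqref{lx} then give $\ell_y\le-k_2+o(1)$ for $y>0$ and $\ell_y\ge k_1-o(1)$ for $y<0$. Again \eqref{lyy} follows. In this case $(x,0)\notin U_t$ for small $t$.

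\emph{Step 2: the change of resistance.} Outside $U_t$ the gradients of $u$ and $u_t$ coincide almost everywhere. On $U_t$ their $x$-components are $O(t)$ by \eqref{lx}. Hence
$$
F(u_t)-F(u)=\int I_t(x)\,dx+O(t^2),
$$
where
$$
I_t(x)=\int\big[f(\pl_yu_t)-f(\pl_yu)\big]\,dy=\int_0^1d\tau\int f'(n_\tau)\,v_y\,dy,\qquad n_\tau=\pl_y(u+\tau v),
$$
and the integrals in $y$ are taken over the chord of $\Om$ with abscissa $x$.

The function $n_\tau$ is monotone in $y$, and $v$ vanishes at both ends of the chord. Integrating by parts, we find that $|I_t(x)|\le Vt$ for every $x$, where $V$ is the total variation of $f'$ on $\RRR$.

Now let $x$ be good. We have $v_y=0$ almost everywhere on the part of the chord outside $U_t$. So, by \eqref{lyy}, for $y>0$ we may replace $n_\tau$ by its truncation to an interval of length $o(1)$ around $-k_2$ without changing the integral. The truncation $\bar n_\tau$ is still monotone. Hence both the supremum and the total variation of $f'(\bar n_\tau)-f'(-k_2)$ are $o(1)$, and integration by parts yields
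$$
\int_{y>0}f'(n_\tau)\,v_y\,dy=-|f'(k_2)|\,v(x,0)+o(t),
$$
uniformly in $\tau$. (We put $v=0$ outside $\Om$.) The part $y<0$ similarly contributes $-|f'(k_1)|\,v(x,0)+o(t)$.

Thus $I_t(x)/t$ tends to $-|f'(k_1)|-|f'(k_2)|$ on $[\delta,L-\delta]$, and to $0$ outside $[0,L]$. By Lemma \ref{l-mult} with $\sigma=1$ and dominated convergence,
$$
-\Lambda\le-(L-2\delta)\big(|f'(k_1)|+|f'(k_2)|\big)+2\delta V .
$$
It remains to let $\delta\to0$.
\end{proof}

Lemmas \ref{l-cut} and \ref{l-raise} together give $k_2|f'(k_2)|\le H(k_1)-f(k_2)$, that is, $H(k_2)\le H(k_1)$. Therefore $k_1\le k_2$. The reflection $y\mapsto-y$ interchanges $k_1$ and $k_2$, so $k_1=k_2=k$. The two bounds on $\Lambda$ now coincide and give $\Lambda=2L|f'(k)|$, which is \eqref{identity}. This proves Theorem \ref{t1}.

\section{Proof of Theorem \ref{t2}}\label{s5}

We use the notation of Section \ref{s3} and assume $\eps$ small enough for Lemmas \ref{l-ode} and \ref{l-1D}. Writing the unknown function as $Mu(x/a,y)$, we reduce the problem to minimizing
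$$
J(u)=\iint_DG(u_x,u_y)\,dx\,dy,\qquad D=\{|x|+|y|\le1\},
$$
over concave functions $u:D\to[0,1]$. Let
$$
r=1-|y|,\qquad u^*(x,y)=r\,h(x/r),\qquad u^*(0,\pm1)=0 .
$$
The function $rh(x/r)$ is concave in $(x,r)$ and increasing in $r$, so $u^*$ is admissible.

Constants are not optimal, and any other function with maximum less than $1$ is improved by scaling. It therefore suffices to take a concave $u\ge0$ with $\max u=1$ and to show that $J(u)\ge J(u^*)$, with equality only for $u=u^*$.

Put $w=u-u^*$. The function $u^*$ equals $1-|y|$ on the inner rhombus
$$
T=\{|x|\le s_0r\}=\{|y|\le b(x)\},\qquad b(x)=1-|x|/s_0 .
$$
For $\kappa\in\{0,1,-1\}$ define
$$
\psi_\kappa(x)=\max_{|y|\le b(x)}\big(u(x,y)+\kappa y\big),\qquad|x|\le s_0 .
$$
These functions are concave, because $T$ is convex. Let $\rho(\zeta)$ be the distance from $\zeta$ to the set $\{0,1,-1\}$, and let
$$
d(y)=\frac1r\max_{s_0r\le|x|\le r}|w(x,y)| .
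$$
We measure the deviation of $u$ from $u^*$ by a sum of three nonnegative terms:
$$
E=\int_{-s_0}^{s_0}(1-\psi_0)\,dx+\iint_T\omega(\rho(u_y))\,dx\,dy+\int_{-1}^1r\,\omega(d(y))\,dy .
$$

\begin{lemma}\label{l-main}
We have
$$
J(u)-J(u^*)\ge cE-16\iint_T\min\{\eps u_x^2,1\}\,dx\,dy .
$$
In particular, $E$ is finite.
\end{lemma}

\begin{proof}
Denote
$$
\Sigma=\int_{-s_0}^{s_0}\big[w(x,b(x))+w(x,-b(x))\big]\,dx=s_0\int_{-1}^1\big[w(s_0r,y)+w(-s_0r,y)\big]\,dy .
$$

\emph{The region $D\setminus T$.} Every tangent plane to the graph of $u$ is nonnegative at the corners $(0,\pm1)$, that is, $u-xu_x+(\pm1-y)u_y\ge0$. Choosing the sign opposite to that of $u_y$, we get
\begin{equation}\label{corner}
r|u_y|\le u-xu_x .
\end{equation}
For $u^*$ this is an equality.

Fix $y\in(-1,1)$ and let $\chi(s)=u(sr,y)/r$. By central symmetry of $D$ and concavity, $u(0,0)\ge1/2$, and hence $\chi(0)\ge1/2$. At the point $(sr,y)$ we have $u_x=\chi'$ and, by \eqref{corner}, $|u_y|\le\chi-s\chi'$. Therefore
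$$
G(u_x,u_y)\ge G(\chi',\chi-s\chi').
$$
Apply Lemma \ref{l-1D} to $\chi(s)$ and to $\chi(-s)$, multiply by $r$, and integrate in $y$. This gives
\begin{equation}\label{outer}
\iint_{D\setminus T}\big[G(\nabla u)-G(\nabla u^*)\big]\,dx\,dy\ge-\beta\Sigma+c\int_{-1}^1r\,\omega(d(y))\,dy .
\end{equation}

\emph{The region $T$.} We claim that for all $\xi$ and $\zeta$,
\begin{equation}\label{pointwise}
G(\xi,\zeta)\ge g(1)-\beta(|\zeta|-1)+c\,\omega(\rho(\zeta))-16\min\{\eps\xi^2,1\}.
\end{equation}
The function $t\mapsto\min\{1/t,4\}$ on $(0,\infty)$ is $16$-Lipschitz and takes values in $[0,4]$. So
$$
G(\xi,\zeta)\ge\min\{g(\zeta),4\}-16\min\{\eps\xi^2,1\}.
$$
If $g(\zeta)>4$, then $|\zeta|<1/2$, and \eqref{pointwise} follows from $g(1)+\beta\le3$. Otherwise we use \eqref{bregman} with $q=1$:
$$
g(\zeta)-g(1)+\beta(|\zeta|-1)\ge\frac{|\zeta|(|\zeta|-1)^2}{2(1+\zeta^2)}\ge c\,\omega(\rho(\zeta)).
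$$
This proves \eqref{pointwise}.

On $T$ we have $G(\nabla u^*)=g(1)$. Since $u(x,\cdot)$ is concave and $u^*(x,\pm b(x))=1-b(x)$,
$$
\int_{-b(x)}^{b(x)}(|u_y|-1)\,dy=2(\psi_0(x)-1)-w(x,b(x))-w(x,-b(x)).
$$
Integrating \eqref{pointwise} over $T$, we see that $\iint_T[G(\nabla u)-G(\nabla u^*)]\,dx\,dy$ is at least
$$
\beta\Sigma+2\beta\int_{-s_0}^{s_0}(1-\psi_0)\,dx+c\iint_T\omega(\rho(u_y))\,dx\,dy-16\iint_T\min\{\eps u_x^2,1\}\,dx\,dy .
$$
When we add \eqref{outer}, the terms with $\Sigma$ cancel. As $\beta\ge1/2$, the lemma follows.
\end{proof}

It remains to show that the negative term in Lemma \ref{l-main} is small compared with $E$. We start with a uniform estimate.

\begin{lemma}\label{l-sup}
We have $|w|\le C\sqrt E$ on $T$, and $|\psi_\kappa-1|\le C\sqrt E$ on $[-s_0,s_0]$ for $\kappa=0,\pm1$.
\end{lemma}

\begin{proof}
Let $\nu=1-u(s_0,0)\in[0,1]$. The distance from $(s_0,0)$ to $\pl D$ exceeds $1/5$, so $u$ is $10$-Lipschitz in the disc of radius $1/10$ about this point. Hence $u\le1-\nu/2$ at all points of $T$ with $x\ge s_0-\nu/200$. The first term of $E$ is then at least $\nu^2/400$. The same argument applies at $(-s_0,0)$, and so
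\begin{equation}\label{ends}
u(\pm s_0,0)\ge1-20\sqrt E .
\end{equation}
Since $\psi_\kappa$ is concave and $\psi_\kappa(\pm s_0)=u(\pm s_0,0)$, we get $\psi_\kappa\ge1-20\sqrt E$.

Consider the triangle $T_+=T\cap\{y\ge0\}$. On it the function $w=u-1+y$ is concave. It is at least $-20\sqrt E$ at the three vertices, by \eqref{ends} and because $u(0,1)\ge0$. Thus $w+20\sqrt E$ is a nonnegative concave function on $T_+$, and its maximum does not exceed three times its mean value.

To bound the mean value, note that $-w_y=-u_y-1\le\rho(u_y)$. Hence
$$
w(x,y)\le|w(x,b(x))|+\int_0^{b(x)}\rho(u_y(x,t))\,dt .
$$
Integrating, and then using $|t|\le\sqrt{2\omega(t)}+2\omega(t)$ and the Cauchy--Schwarz inequality, we obtain
$$
\iint_{T_+}w\,dx\,dy\le2s_0\int_0^1r\,d(y)\,dy+\iint_{T_+}\rho(u_y)\,dx\,dy\le C(\sqrt E+E).
$$
So $w\le C(\sqrt E+E)$ on $T_+$. As $w\le1$ in any case, $w\le C\sqrt E$ there. The triangle $T\cap\{y\le0\}$ is treated in the same way.

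Finally, $u+\kappa y\le u+|y|=1+w$ on $T$, which gives the upper bound for $\psi_\kappa$.
\end{proof}

\begin{lemma}\label{l-ux}
We have $\displaystyle\iint_T\min\{\eps u_x^2,1\}\,dx\,dy\le C\sqrt\eps\,E$.
\end{lemma}

\begin{proof}
By the symmetry $x\mapsto-x$, it suffices to estimate the integral over the set where $u_x<0$. Let $u$ be differentiable at $(x,y)\in\inter T$. Choose $\kappa\in\{0,\pm1\}$ with $|u_y+\kappa|=\rho(u_y)$. Put $x'=(x+s_0)/2$, and let the maximum defining $\psi_\kappa(x')$ be attained at $y'$. Then
$$
|y'-y|\le b(x)+b(x')\le\frac{3(x'-x)}{s_0}\le15(x'-x).
$$
The graph of $u$ lies below its tangent plane at $(x,y)$, so
\begin{align*}
\psi_\kappa(x')&\le u(x,y)+\kappa y+u_x\,(x'-x)+(u_y+\kappa)(y'-y)\\
&\le\psi_\kappa(x)+\big(u_x+15\rho(u_y)\big)(x'-x).
\end{align*}
Let $P_\kappa=\max\{-\psi_\kappa',0\}$. By concavity of $\psi_\kappa$, almost everywhere in $T$ we have
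\begin{equation}\label{uxbound}
-u_x\le\max_\kappa P_\kappa(x')+15\rho(u_y).
\end{equation}

Concavity also shows that neither $(s_0-t)P_\kappa(t)$ nor $\int_0^{s_0}P_\kappa\,dt$ exceeds the oscillation of $\psi_\kappa$. By Lemma \ref{l-sup}, this oscillation is at most $C\sqrt E$. Using $b(x)\le(s_0-x)/s_0$, we find
$$
\iint_TP_\kappa(x')^2\,dx\,dy\le\frac8{s_0}\int_0^{s_0}(s_0-t)P_\kappa(t)^2\,dt\le CE .
$$
In addition, $\min\{\eps\rho^2,1\}\le2\sqrt\eps\,\omega(\rho)$ for all $\rho\ge0$. The lemma now follows from \eqref{uxbound}.
\end{proof}

By Lemmas \ref{l-main} and \ref{l-ux},
$$
J(u)-J(u^*)\ge(c-C\sqrt\eps)\,E,
$$
where the constants do not depend on $M\ge1$. Choose $a_0$ so that the factor in front of $E$ is positive for $\eps\le a_0^{-2}$. Then $J(u)\ge J(u^*)$.

If equality holds, then $E=0$. In this case $u=u^*$ on $T$ by Lemma \ref{l-sup}, and $u=u^*$ almost everywhere on $D\setminus T$ because $d(y)=0$ for almost all $y$. Both functions are concave and upper semicontinuous, so they coincide. This proves Theorem \ref{t2}.

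\section{Proof of Corollary \ref{cor}}

By Theorems A and \ref{t1}, no pair outside the indicated set can occur.

Fix $a\ge a_0$ and take the rhombus of Theorem \ref{t2}. For $M\ge1$ the solution equals $M(1-|y|)$ near the origin. So $(0,0,M)$ is a horizontal ridge point with the angles $(\arctan M,-\arctan M)$. This gives every pair $(\vphi,-\vphi)$ with $\pi/4\le\vphi<\pi/2$.

Now let $M$ be smaller than the ratio of the area of $\Om$ to its perimeter, and let $u$ be a solution. The level sets of $u$ are convex, so the coarea formula shows that $\iint_\Om|\nabla u|\,dx\,dy$ is smaller than the area of $\Om$. By \eqref{gap}, the upper level set has positive area. It is not the whole of $\Om$, so its boundary contains a point $X\in\inter\Om$ at which it has only one line of support.

All elements of $\pl u(X)$ are orthogonal to this line and point into the upper level set or vanish. Thus $\pl u(X)$ is a segment with one endpoint at $0$. The segment is nondegenerate, because it contains a limit of gradients taken outside the upper level set, and these have length at least $1$. Hence $(X,M)$ is a horizontal ridge point, and one of its angles is zero. By Theorem A, its angles are $(\pi/4,0)$ or $(0,-\pi/4)$. Rotating the coordinates by $\pi$ turns either pair into the other. This proves Corollary \ref{cor}.

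\begin{thebibliography}{99}

\bibitem{BrFK} F. Brock, V. Ferone, and B. Kawohl. A symmetry problem in the calculus of variations. \emph{Calc. Var.} 4 (1996), 593--599.

\bibitem{B} G. Buttazzo. The problem of minimal resistance, old and new. arXiv:2511.01041.

\bibitem{BFK} G. Buttazzo, V. Ferone, and B. Kawohl. Minimum problems over sets of concave functions and related questions. \emph{Math. Nachr.} 173 (1995), 71--89.

\bibitem{BK} G. Buttazzo and B. Kawohl. On Newton's problem of minimal resistance. \emph{Math. Intelligencer} 15 (1993), 7--12.

\bibitem{LO} T. Lachand-Robert and \'E. Oudet. Minimizing within convex bodies using a convex hull method. \emph{SIAM J. Optim.} 16 (2005), 368--379.

\bibitem{LP} T. Lachand-Robert and M. A. Peletier. Newton's problem of the body of minimal resistance in the class of convex developable functions. \emph{Math. Nachr.} 226 (2001), 153--176.

\bibitem{LWZ} L. Lokutsievskiy, G. Wachsmuth, and M. Zelikin. Non-optimality of conical parts for Newton's problem of minimal resistance in the class of convex bodies and the limiting case of infinite height. arXiv:2009.12128.

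\bibitem{LZ} L. V. Lokutsievskiy and M. I. Zelikin. The analytical solution of Newton's aerodynamic problem in the class of bodies with vertical plane of symmetry and developable side boundary. \emph{ESAIM: COCV} 26 (2020), article 15.

\bibitem{N} I. Newton. \emph{Philosophiae naturalis principia mathematica}. 1687.

\bibitem{nose} A. Plakhov. Method of nose stretching in Newton's problem of minimal resistance. arXiv:2003.06682.

\bibitem{MMS} A. Plakhov. On generalized Newton's aerodynamic problem. \emph{Trudy Moskov. Mat. Obshch.} 82 (2021), no. 1.

\bibitem{P} A. Plakhov. On the structure of singular points of a solution to Newton's least resistance problem. arXiv:2203.14235.

\bibitem{PP} A. Plakhov and V. Protasov. Local minima in Newton's aerodynamical problem and inequalities between norms of partial derivatives. arXiv:2405.05415.

\bibitem{W} G. Wachsmuth. The numerical solution of Newton's problem of least resistance. \emph{Math. Program.} 147 (2014), 331--350.

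\end{thebibliography}

\end{document}
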